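# Graph Scattering Features Can Be Recovered from Gaussian Noise, at a Worst-Case Cost of One Logarithm per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph scattering transforms (GSTs) are stable to input noise, but they do not ignore it: white noise of level σ per vertex can shift their features by a constant multiple of σ, however large the graph. This paper determines how much of that shift can be removed. One copy of an arbitrary signal on N vertices is observed in Gaussian white noise of known level σ. For every graph, every nonexpansive filter bank and every fixed depth L, a debiased transform recovers the scattering coefficients of the clean signal with error O(σ/√(log ⋯ log N)), where the logarithm is iterated L times. It also recovers the pruned scattering tree under a margin condition. The rate is optimal at every depth: it is matched by a lower bound, against all estimators, for Shannon wavelets on explicit weighted graphs. For localized filters, and for Lipschitz functions of a diffusion, at most one and two logarithms are needed, respectively, at any fixed depth.

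## 1 Introduction

GSTs are graph convolutional networks (GCNs) whose filters are designed rather than learned [1]–[4]. They are a standard model for studying how deep graph features respond to perturbations. The usual guarantee is a Lipschitz bound, which treats all perturbations of equal energy alike. It says little once the noise is as strong as the signal.

Ioannidis, Chen and Giannakis [5] asked for more. In their study of pruned GSTs, they argued that a useful transform should react to structured changes of the input, such as those localized in the graph spectrum, while disregarding random noise. They supported this with upper bounds for a bank of N single-frequency filters, and with experiments. Their guarantee that the pruned tree survives a perturbation needs a signal-to-noise ratio (SNR) condition at every branch.

This leaves a basic question. *Can the scattering features of a signal be separated from white noise when the signal itself cannot?* Pooling over many vertices suppresses fluctuations. However, each nonlinearity turns noise into a signal-dependent bias, and the next filter can focus that bias on a few vertices.

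### 1.1 Contributions

We answer the question for Gaussian noise of known level σ and fixed depth L. Write $\log^{[L]}$ and $\exp^{[L]}$ for the L-fold iterates of log and exp. We prove that the minimax error, in the worst case over graphs and nonexpansive filters, is

$$\Theta_L\!\left(\frac{\sigma}{\sqrt{\log^{[L]}N}}\right).$$

The upper bound (Theorem 1) assumes nothing about the signal or the graph. Noise can therefore be removed from the features at any fixed SNR as N grows. The same holds for pruning decisions that have a fixed margin (Corollary 1).

The lower bound (Theorem 2) shows that accuracy δσ can require $\exp^{[L]}(c_L/\delta^2)$ vertices, a tower whose height is exactly the depth. It holds for a tight wavelet frame, along a frequency-decreasing path.

Theorem 3 shows that filter design can avoid the tower. Its height drops to at most one for localized filters, and to at most two for Lipschitz functions of a diffusion.

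These results concern statistical accuracy. We do not claim that the estimators are practical, and we report no experiments.

## 2 Related work

### 2.1 Graph scattering transforms

Scattering was introduced by Mallat [1]. Graph versions and their stability were developed in [2]–[4], and pruning and noise sensitivity in [5]. These analyses bound the change in the features by the size of the perturbation. Scattering statistics have also been used empirically to separate signals from noise [6]. We know of no earlier consistency theorem for features of depth two or more, on arbitrary graphs and signals, at a fixed noise level.

### 2.2 Estimation of functionals

The closest results are those of Lepski, Nemirovski and Spokoiny [7] and of Cai and Low [8]. The latter show that $N^{-1}\|x\|_1$ has minimax error of order $\sigma/\sqrt{\log N}$. This is our problem with L = 1 and the identity filter. We inherit their use of sample splitting, approximation by estimable functions, and pairs of nearly indistinguishable priors.

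Expanding around a pilot estimate is classical for smooth functionals [9]. The general theory [10] gives consistency when the norm of the noise tends to zero, whereas here its normalized norm stays at σ. Cancelling Gaussian noise with imaginary noise is due to Stefanski [11]. What is new in our upper bound is an alternation between polynomial and Lipschitz networks, which lets these devices be composed at the cost of one exponential per layer.

### 2.3 Polynomial degree

Our lower bound uses the degree bound for the collision problem [12]–[14]. It also uses the duality between approximate degree and bounded indistinguishability [15], and the Maiorana–McFarland construction of bent functions.

## 3 Background

### 3.1 Graph scattering transforms

Let $S$ be a symmetric $N\times N$ graph shift matrix. Let $h_1(S),\dots,h_J(S)$ be filters of operator norm at most one, and let $\rho:\mathbb R\to\mathbb R$ be 1-Lipschitz. For a path $p=(j_1,\dots,j_\ell)$, put $H_k=h_{j_k}(S)$ and

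$$z_0=x,\qquad z_k=\rho(H_kz_{k-1}),$$

with ρ applied entrywise. The scattering coefficient and the amplitude of the path are

$$\phi_p(x)=N^{-1}\mathbf 1^\top z_\ell,\qquad e_p(x)=N^{-1/2}\|z_\ell\|.$$

Given a threshold $\tau\in(0,1]$, the pruned GST of [5] keeps a child $(p,j)$ of a kept node $p$ when $e_{(p,j)}>\sqrt\tau\,e_p$. We denote the resulting tree of depth at most L by $\mathcal T(x)$.

### 3.2 Noise model

We observe

$$\tilde x=x+\sigma g,\qquad g\sim\mathcal N(0,I_N).$$

The signal $x\in\mathbb R^N$ is arbitrary. The graph, the filters, ρ and σ are known, and estimators may be randomized.

The plain estimate $\phi_p(\tilde x)$ has root-mean-square error at most σ, and in general this order cannot be improved. Indeed, for $\rho=|\cdot|$, $x=0$ and one filter $H$,

$$\mathbb E\,\phi_p(\tilde x)=\sigma\sqrt{2/\pi}\;\frac1N\sum_a\sqrt{(H^2)_{aa}}\ \ge\ \sigma\sqrt{2/\pi}\;\frac{\operatorname{tr}H^2}{N}. \tag{1}$$

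One observation can be split into several. If $v_1,\dots,v_n$ are independent standard Gaussian vectors with average $\bar v$, then the vectors $\tilde x+\sigma\sqrt n\,(v_i-\bar v)$ are independent with law $\mathcal N(x,n\sigma^2I)$. Our constructions use a number n that depends only on L. After rescaling $x$ and ρ, we may therefore assume access to that many independent *copies* $y\sim\mathcal N(x,I)$.

Below, $c$ and $C$ are positive absolute constants, and subscripts indicate dependence on the depth.

## 4 Debiased Graph Scattering Transforms

Fix the matrices $H_k$ of a path. A *network* takes an input matrix $V_0$ whose first column is a copy $y$ and whose other columns are independent standard Gaussian vectors. It computes

$$U_k=H_kV_{k-1},\qquad (V_k)_a=f_{k,a}\big((U_k)_a\big),$$

where $a$ indexes rows. The number of columns is called the *width*. It may vary with the layer, and the last layer has one column.

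The activations $f_{k,a}$ may depend on *pilot data* ω, which consist of earlier copies and auxiliary randomness. They do not otherwise depend on $x$. We write γ for the standard Gaussian vector that collects all the randomness of $V_0$. It is independent of ω.

For a random matrix with N rows, define

$$\|V\|_{(q)}=\Big(\mathbb E\,\frac1N\sum_a|V_a|^q\Big)^{1/q},$$

where $|\cdot|$ is the Euclidean norm. The filters contract $\|\cdot\|_{(2)}$. For $q>2$ they can expand $\|\cdot\|_{(q)}$ by a power of N, and this is the main obstacle.

### 4.1 Polynomial activations

Polynomials can be debiased exactly. We use the following approximations.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R^{d'}$ be Λ-Lipschitz and let $\Omega>0$. There is a smooth Λ-Lipschitz map $\tilde f$ with $|\tilde f-f|\le C\Lambda d/\Omega$ whose Taylor polynomial $P$, of any degree $m\ge1$ and at any point $u\in\mathbb R^d$, satisfies*

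$$|P(u+t)-\tilde f(u+t)|\le(\Lambda/\Omega)\,(e\Omega|t|/m)^{m+1},\qquad t\in\mathbb R^d, \tag{2}$$

$$\|DP(u+t)\|\le\Lambda\big(1+(e\Omega|t|/m)^m\big),\qquad t\in\mathbb R^d, \tag{3}$$

$$\|DP(u+t)\|\le3\Lambda\big(1+(\Omega|t|)^m\big),\qquad t\in\mathbb C^d. \tag{4}$$

*When $d=d'=1$, also $|\tilde f^{(k)}|\le\Lambda\Omega^{k-1}$ for all $k\ge1$.*

### 4.2 Tame features

To use (2) we need high moments of the distance to the expansion point, and filters do not preserve these. We track instead a property that filters do preserve, modelled on real interpolation spaces.

**Definition.** A random matrix $U(\omega,\gamma)$ is *$(K,q)$-tame* if for every $r\ge0$ there is a matrix $U^r(\omega,\gamma)$ such that

- for each ω, the map $\gamma\mapsto U^r$ is $Ke^{r/q}$-Lipschitz in Frobenius norm; and
- $\|U-U^r\|_{(2)}\le Ke^{-r}$.

If $U$ is $(K,q)$-tame and $\|H\|\le1$, then so is $HU$. Tameness also gives back the moments.

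**Lemma 2.** *If $U$ has width $d$ and is $(K,q)$-tame with $q\ge2$, then*

$$\|U-\mathbb E[U|\omega]\|_{(q)}\le11K\sqrt{dq}.$$

In addition, tameness survives a polynomial layer.

**Lemma 3.** *Let $U$ be $(K,q)$-tame, where $q\ge8mq'$ and $m,q'\ge1$. Let $A\ge K$ and $B=A\sqrt q$. Suppose that a matrix $\mathbf c$ and polynomial maps $P_a$, all determined by ω, satisfy*

$$\|U-\mathbf c\|_{(q)}\le B/2,\qquad\|DP_a(\mathbf c_a+t)\|\le\Lambda\big(1+(|t|/B)^m\big)\ \text{ for all real }t.$$

*Then the matrix $V$ with rows $P_a(U_a)$ is $(4\Lambda A,q')$-tame. One may take*

$$V^r_a=P_a\big(\mathbf c_a+\pi(U^{2r}_a-\mathbf c_a)\big), \tag{5}$$

*where π projects onto the centered ball of radius $Be^{4r/q}$. The clipped activation in (5) is $2\Lambda e^{r}$-Lipschitz.*

### 4.3 The debiased network

**Lemma 4.** *For each $\ell\ge1$ there is $C_\ell\ge1$ with the following property. For $0<\delta\le1/2$, there is a network of depth ℓ whose widths and activation Lipschitz constants are at most $\exp^{[\ell]}(C_\ell/\delta^2)$, and whose output $\hat z$ satisfies*

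$$\|\mathbb E[\hat z|\omega]-z_\ell\|_{(2)}\le C_\ell\,\delta\qquad\text{for every }x.$$

*The number of copies in ω depends only on ℓ.*

The network is built one layer at a time. We replace the current Lipschitz network by a polynomial one that concentrates almost as well. We then apply a polynomial approximation of ρ to its filtered *mean*, and estimate the result without bias using imaginary noise. Finally, we clip the activations to make the network Lipschitz again.

## 5 Stability and sensitivity of the debiased transform

### 5.1 Rejection of random perturbations

**Theorem 1.** *For every $L\ge1$ there are constants $C_L$ and $N_L$ such that the following holds. Let $N\ge N_L$. For every graph on N vertices, all filters of norm at most one, every 1-Lipschitz ρ and every path $p$ of length at most L, there are estimators $\hat\phi_p(\tilde x)$ and $\hat e_p(\tilde x)$ with*

$$\sup_{x\in\mathbb R^N}\ \mathbb E\Big[|\hat\phi_p-\phi_p(x)|^2+|\hat e_p-e_p(x)|^2\Big]\le\frac{C_L\,\sigma^2}{\log^{[L]}N}.$$

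The proof uses only $\|H_k\|\le1$. After stacking channels, it therefore also applies to trained GCNs of constant width with nonexpansive layers and average pooling.

**Corollary 1.** *In the setting of Theorem 1, suppose that $|e_{(p,j)}(x)-\sqrt\tau\,e_p(x)|\ge\eta>0$ at every branch tested in forming $\mathcal T(x)$. Then pruning with the estimates $\hat e_p$ returns exactly $\mathcal T(x)$, except with probability at most*

$$\frac{C_L\,J\,|\mathcal T(x)|\,\sigma^2}{\eta^2\log^{[L]}N}.$$

The margin η may be any fixed fraction of the noise level.

Theorem 1 also gives the selectivity sought in [5]. It holds for every signal, so a deterministic perturbation has its full effect on the debiased features, while the effect of white noise vanishes.

For example, take $\rho=|\cdot|$ and $x=0$, and add $\sigma\sqrt N\,v$, where $v$ is a unit eigenvector of $S$ with eigenvalue λ. This perturbation has the same energy as the noise. It changes the first-layer coefficient of filter $j$ by $\sigma|h_j(\lambda)|\,\|v\|_1/\sqrt N$, which is of order σ when $v$ is spread over the vertices and λ lies in the passband. By (1), the plain GST can respond just as strongly to the noise. The debiased transform does not.

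### 5.2 Limits of noise rejection

The dyadic Shannon wavelets are $h_j(\lambda)=\mathbb 1\{2^{-j-1}\le\lambda<2^{-j}\}$. Finitely many of them, together with an ideal low-pass filter, form a tight frame.

**Theorem 2.** *Let $\rho=|\cdot|$. For every $L\ge1$ there is $c_L>0$ such that, for all sufficiently large N, the following holds. There are a graph on N vertices with nonnegative edge weights, and a frequency-decreasing path $p$ of L Shannon wavelets of its Laplacian, for which every estimator $\hat\phi$ satisfies*

$$\sup_{x\in\mathbb R^N}\ \Pr\left\{|\hat\phi(\tilde x)-\phi_p(x)|\ge\frac{c_L\,\sigma}{\sqrt{\log^{[L]}N}}\right\}\ge\frac15.$$

Thus Theorem 1 is sharp for $\phi_p$, in both the number of logarithms and the exponent.

The mechanism is as follows. Suppose a block of the graph stores a bit in its scattering coefficient, and the noisy data reveal that bit with probability ε. One more layer combines about $1/\varepsilon$ such blocks. It stores a new bit with only a constant loss of amplitude, and the new bit is revealed with probability $\exp(-\varepsilon^{-c})$.

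### 5.3 Localized and smooth filters

**Theorem 3.** *Let $p$ have length L, let ρ be 1-Lipschitz, and let $\|H_k\|\le1$ for all $k$. For N sufficiently large in terms of L, the coefficient $\phi_p(x)$ can be estimated, uniformly in $x$, with root-mean-square error at most:*

*i) $C_L\,\sigma R\,(\log N)^{-c_L}$, if every row of every $H_k$ has $\ell_1$ norm at most $R$, where $R\ge1$;*

*ii) $C_L\,\sigma\kappa/\log\log N$, if $H_k=\psi_k(T_k)$, where $\psi_k:[0,1]\to[-1,1]$ is κ-Lipschitz with $\kappa\ge1$, and $T_k$ is symmetric, has spectrum in $[0,1]$ and has rows of $\ell_1$ norm at most one.*

Part i) covers the diffusion wavelets of [3], with $R=2\sqrt{d_{\max}/d_{\min}}$ in terms of the extreme degrees. Part ii) covers Lipschitz functions of the heat kernel of any combinatorial Laplacian, at any scale. We do not claim that these two rates are sharp.

## 6 Conclusions

At fixed depth, Gaussian white noise of known level can be removed from the scattering features of any signal as the graph grows. In the worst case, the graph size needed for a given accuracy is a tower with one exponential per layer. Localized filters and Lipschitz functions of a diffusion avoid the tower. This difference between filter banks is invisible to Lipschitz bounds in the input, since all of them are nonexpansive. The sharp rates in Theorem 3, the dependence of the constants on L, and non-Gaussian noise remain open.

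## 7 Proofs

We use two standard facts about a real Λ-Lipschitz function $F$ of a standard Gaussian vector:

$$\operatorname{Var}F\le\mathbb E|\nabla F|^2\le\Lambda^2,\qquad\Pr\{F>\mathbb EF+\Lambda t\}\le e^{-t^2/2}.$$

The first inequality, Poincaré's, also holds for polynomials.

Throughout, $w$ is the probability density proportional to $(\sin(t/4)/t)^4$. It has finite variance, and its Fourier transform is nonnegative and supported in $[-1,1]$.

### 7.1 Proof of Lemma 1

Put $b=\Omega/\sqrt d$ and $\tilde f(u)=\mathbb Ef(u+Z/b)$, where $Z$ has independent coordinates with density $w$. Then $\tilde f$ is smooth and Λ-Lipschitz, and $|\tilde f-f|\le C\Lambda d/\Omega$.

The matrix function $D\tilde f$ is bounded by Λ and has spectrum in $[-b,b]^d$. Apply Bernstein's inequality in each coordinate to the functions $\langle v,D\tilde f\,v'\rangle$ with unit vectors $v,v'$. This gives $\|\partial^\alpha D\tilde f\|\le\Lambda b^{|\alpha|}$. Hence, for real or complex $t$,

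$$\|(t\cdot\nabla)^kD\tilde f\|\le\Lambda(b\|t\|_1)^k\le\Lambda(\Omega|t|)^k.$$

Now $DP$ is the Taylor polynomial of $D\tilde f$ of degree $m-1$. Taylor's remainder formula and $k!\ge(k/e)^k$ give (2) and (3). Summing the terms of $DP$ gives (4). ∎

### 7.2 Proof of Lemma 2

Let $\mu=\mathbb E[U|\omega]$, and choose the row $a$ uniformly at random. Fix $r\ge0$ and put $D=U-U^r$. Then

$$U-\mu=\big(U^r-\mathbb E[U^r|\omega]\big)+\big(D-\mathbb E[D|\omega]\big).$$

By Markov's inequality, row $a$ of the second term exceeds $K$ in norm with probability at most $e^{-2r}$. By Poincaré's inequality and Gaussian concentration, row $a$ of the first term exceeds $Ke^{r/q}(\sqrt d+2\sqrt r)$ in norm with probability at most $e^{-2r}$. Since $\sqrt r\le\sqrt q\,e^{r/(2q)}$,

$$\Pr\big\{|U_a-\mu_a|>4K\sqrt{dq}\;e^{3r/(2q)}\big\}\le2e^{-2r}.$$

Thus $Y=\big(|U_a-\mu_a|/(4K\sqrt{dq})\big)^q$ satisfies $\Pr\{Y>t\}\le2t^{-4/3}$ for $t\ge1$, so $\mathbb EY\le7$. Finally, $4\cdot7^{1/q}\le11$. ∎

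### 7.3 Proof of Lemma 3

Let $\lambda=e^{4r/q}$, and let $P^\lambda$ denote the clipped activation. It is $2\Lambda\lambda^m$-Lipschitz, and $\lambda^m\le e^{r/2}$. Therefore $V^r=P^\lambda(U^{2r})$ has Lipschitz constant at most

$$2\Lambda Ke^{(4m+2)r/q}\le2\Lambda Ke^{r/q'}.$$

For a uniformly random row, put $\zeta=|U_a-\mathbf c_a|/B$, so that $\mathbb E\zeta^q\le2^{-q}$. Clipping changes $P_a(U_a)$ by at most $2\Lambda B\zeta^{m+1}\mathbb 1\{\zeta>\lambda\}$. Since $2m+2\le q/2$,

$$\|P(U)-P^\lambda(U)\|_{(2)}\le2\Lambda B\,2^{-q/2}\lambda^{-q/4}\le2\Lambda Ae^{-r}.$$

Also,

$$\|P^\lambda(U)-P^\lambda(U^{2r})\|_{(2)}\le2\Lambda e^{r/2}Ke^{-2r}\le2\Lambda Ae^{-r}.$$

Adding these two bounds completes the proof. ∎

### 7.4 Proof of Lemma 4

If $g$ and $v$ are independent standard Gaussian vectors, the law of $g+iv$ is invariant under multiplication by complex numbers of modulus one. Consequently,

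$$\mathbb EF(x+g+iv)=F(x) \tag{6}$$

for every polynomial $F$. By termwise integration, the same holds for entire functions of exponential type.

**The first layer.** Apply Lemma 1 to ρ with $\Omega=1/\delta$. The function $\tilde\rho$ extends to an entire function with $|\tilde\rho'(u+it)|\le e^{\Omega|t|}$. Let $s_a\le1$ be the norm of row $a$ of $H_1$, and set

$$f_{1,a}(u)=\mathbb E\,\tilde\rho(u+is_av),\qquad v\sim\mathcal N(0,1).$$

This function is real and $2e^{\Omega^2/2}$-Lipschitz. By (6), $\mathbb Ef_{1,a}((H_1y)_a)=\tilde\rho((H_1x)_a)$, which is within $C\delta$ of $(z_1)_a$. This proves the case $\ell=1$.

**The induction.** Suppose the network of depth ℓ has been built, and put $K=\exp^{[\ell]}(C_\ell/\delta^2)\ge1/\delta$. We write "poly" for any quantity bounded by a power of $K$ whose exponent depends only on ℓ.

Set $\Omega=K^{\ell+3}$ and $K_0=1$. For $k=1,\dots,\ell+1$, define

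$$A_k=44K_{k-1}\sqrt K,\qquad K_k=4KA_k.$$

Next set $q_{\ell+1}=2$ and define, for $k=\ell+1,\dots,1$,

$$m_k=\lceil8e^2\Omega^2A_k^2q_k\rceil,\qquad q_{k-1}=8m_kq_k,\qquad B_k=A_k\sqrt{q_{k-1}}. \tag{7}$$

All of these quantities are poly, and

$$e\Omega B_k\le m_k. \tag{8}$$

*Step 1: polynomial activations.* We build a new network on the same input $V_0$, which is $(1,q_0)$-tame. Suppose its first $k-1$ layers are defined and $V_{k-1}$ is $(K_{k-1},q_{k-1})$-tame. Put $U_k=H_kV_{k-1}$ and $\mu_k=\mathbb E[U_k|\omega]$.

Evaluate $U_k$ on a fresh independent input, call the result $\mathbf c_k$, and add that input to ω. This changes neither the earlier conditional means nor the earlier tameness bounds. Lemma 2 gives

$$\|U_k-\mu_k\|_{(q_{k-1})}=\|\mathbf c_k-\mu_k\|_{(q_{k-1})}\le B_k/4. \tag{9}$$

For $k\le\ell$, let $P_{k,a}$ be the Taylor polynomial of $\tilde f_{k,a}$ of degree $m_k$ at $\mathbf c_{k,a}$, and set $V_k=P_k(U_k)$. By (3), (8), (9) and Lemma 3, $V_k$ is $(K_k,q_k)$-tame. So the construction continues.

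Since $2(m_k+1)\le q_{k-1}$, Lemma 1 together with (8) and (9) gives

$$\|V_k-f_k(U_k)\|_{(2)}\le CK^2/\Omega.$$

Each original activation is $K$-Lipschitz. Summing the propagated errors yields

$$\|V_\ell-\hat z\|_{(2)}\le\sum_{k\le\ell}K^{\ell-k}\,CK^2/\Omega\le C\delta.$$

*Step 2: the next nonlinearity.* Define $U_{\ell+1}$, $\mu_{\ell+1}$ and $\mathbf c_{\ell+1}$ as above, and put $m=m_{\ell+1}$. Let $P_{\ell+1,a}$ be the Taylor polynomial of $\tilde\rho$ of degree $m$ at $\mathbf c_{\ell+1,a}$, with the present value of Ω.

By Lemma 1, (8) and (9), we have $\|P_{\ell+1}(\mu_{\ell+1})-\rho(\mu_{\ell+1})\|_{(2)}\le C\delta$. By Step 1 and the induction hypothesis, $\|\mu_{\ell+1}-H_{\ell+1}z_\ell\|_{(2)}\le(C_\ell+C)\delta$. Hence

$$\|P_{\ell+1}(\mu_{\ell+1})-z_{\ell+1}\|_{(2)}\le(C_\ell+C)\delta. \tag{10}$$

*Step 3: an unbiased estimate.* Take one fresh copy $y$ and independent standard Gaussian vectors $v,v_1,\dots,v_m$. Run the polynomial network $m$ times. In run $j$, the first input column is $y+iv+v_j$, and the auxiliary columns are drawn afresh. Call the preactivations $U_k^{(j)}$.

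Given ω, these are polynomials in the input. Apply (6) with the $v_j$ and the auxiliary columns held fixed. It shows that any polynomial in the $m$ runs has the same expectation as it would on the independent real inputs $x+v_j$. In particular,

$$\mathbb E[U_k^{(j)}|\omega]=\mu_k. \tag{11}$$

For the same reason, the vector with entries

$$(V^*_{\ell+1})_a=\operatorname{Re}\sum_{n=0}^m\frac{\tilde\rho^{(n)}(\mathbf c_{\ell+1,a})}{n!}\prod_{j=1}^n\big(U^{(j)}_{\ell+1,a}-\mathbf c_{\ell+1,a}\big) \tag{12}$$

has conditional mean $P_{\ell+1}(\mu_{\ell+1})$.

Separate real and imaginary parts, and regard the $m$ runs followed by (12) as one real network. It has depth $\ell+1$ and width at most $d^*=2mK$. Denote its layers by $U_k^*$ and $V_k^*$, and let $\mathbf c_k^*$ consist of $m$ repetitions of $\mathbf c_k$.

The input $V_0^*$ is obtained from $y$ and Gaussian columns by a linear map on each row, of norm at most $K_0^*=\sqrt{2m}$. So $V_0^*$ is $(K_0^*,q_0)$-tame. By (4), and by direct differentiation of (12), the derivative of activation $k$ at $\mathbf c^*_{k,a}+t$ has norm at most

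$$3Km\big(1+(\Omega|t|)^{m_k}\big). \tag{13}$$

*Step 4: clipping.* Suppose $V^*_{k-1}$ is $(K^*_{k-1},q_{k-1})$-tame, and put

$$A_k^*=22K^*_{k-1}\sqrt{d^*}+\sqrt m\,A_k,\qquad B_k^*=A_k^*\sqrt{q_{k-1}}.$$

Lemma 2, (9) and (11) give $\|U_k^*-\mathbf c_k^*\|_{(q_{k-1})}\le B_k^*/2$. By (13), Lemma 3 applies with $\Lambda_k^*=3Km(\Omega B_k^*)^{m_k}$. Hence $V_k^*$ is $(K_k^*,q_k)$-tame with $K_k^*=4\Lambda_k^*A_k^*$.

Since $\log K_k^*\le\text{poly}\cdot(1+\log K^*_{k-1})$, all these constants are at most $\exp(\text{poly})$.

Take the approximant of $V^*_{\ell+1}$ with $r=\log(K^*_{\ell+1}/\delta)$, which is poly. By (5), it is a network with clipped activations. Layer $k$ uses the parameter $2^{\ell+1-k}r$, so the clipping radii do not depend on $x$. The linear map on the input rows commutes with $H_1$ and can be absorbed into the first activation.

The output of this network is within δ of $V^*_{\ell+1}$ in $\|\cdot\|_{(2)}$. By (10), its conditional mean is within $(C_\ell+C)\delta$ of $z_{\ell+1}$. Its widths and Lipschitz constants are at most $\exp(\text{poly})$. This is at most $\exp^{[\ell+1]}(C_{\ell+1}/\delta^2)$ for a suitable $C_{\ell+1}$, because

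$$\big(\exp^{[\ell]}t\big)^s\le\exp^{[\ell]}(st)\qquad(s,t\ge1). \tag{14}$$

The step added $\ell+1$ copies to ω. ∎

### 7.5 Proof of Theorem 1 and Corollary 1

Work with unit-noise copies, as in Section 3.2. Let $p$ have length $\ell\ge1$, and apply Lemma 4 with $\delta^2=8\ell C_\ell/\log^{[\ell]}N$. For large N we have $\delta\le1/2$.

By (14), the bound $K$ of that lemma satisfies $K^{8\ell}\le N$. The output $\hat z$ is $K^\ell$-Lipschitz in γ, so its conditional covariance satisfies $\Sigma\preceq N^{1/4}I$. Its conditional mean μ satisfies $\|\mu-z_\ell\|_{(2)}\le C_\ell\delta$. For $\ell=0$, take $\hat z=y$.

The estimator $\hat\phi_p=N^{-1}\mathbf 1^\top\hat z$ has mean squared error at most $C_\ell^2\delta^2+N^{-3/4}$.

For the amplitude, let $\hat z'$ be a second output with the same pilot data and a fresh input. Put

$$X=\langle\hat z,\hat z'\rangle/N,\qquad\hat e_p=\sqrt{\max(X,0)},\qquad b=\|\mu\|/\sqrt N.$$

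Given ω, the variable $X$ has mean $b^2$ and variance

$$s^2=\frac{2\mu^\top\Sigma\mu+\operatorname{tr}\Sigma^2}{N^2}\le2b^2N^{-3/4}+N^{-1/2}.$$

We have $|\hat e_p-b|^2\le\min\{|X-b^2|^2/b^2,\ |X-b^2|\}$. Its conditional mean is therefore at most $\min\{s^2/b^2,s\}\le3N^{-1/4}$, as one sees by comparing $b^2$ with $N^{-1/4}$. Also $\mathbb E|b-e_p(x)|^2\le C_\ell^2\delta^2$. Since $\log^{[\ell]}N\ge\log^{[L]}N$, rescaling proves Theorem 1.

The estimated tree is correct if every branch tested on the clean signal is decided correctly. There are at most $J|\mathcal T(x)|$ such branches. A wrong decision requires one of its two amplitudes to be in error by at least $\eta/2$. Markov's inequality and a union bound give Corollary 1. ∎

### 7.6 Proof of Theorem 2

By homogeneity, take $\sigma=1$. We use the following published result.

**Collision bound** ([12]; for equal domain and range, [13], [14]). *Let $D$ be even. Consider a real polynomial in the indicators $\mathbb 1\{\varphi(u)=v\}$ of a map $\varphi:[D]\to[D]$. Suppose it lies in $[0,1]$ for every map, is at least $2/3$ on permutations, and is at most $1/3$ on two-to-one maps. Then its degree is at least $cD^{1/3}$.*

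Let $W$ be the symmetric orthogonal Walsh–Hadamard matrix of order $n$. For $b\in\{\pm1\}^n$, put $f(b)=\|Wb\|_1/n\in[0,1]$.

**Lemma 5.** *For each integer $k\ge1$ there are a power of four $n$ with $4\le n\le Ck^6$, and laws $\nu_+,\nu_-$ on $\{\pm1\}^n$, that agree on every set of $k$ coordinates and satisfy $\mathbb E_{\nu_+}f-\mathbb E_{\nu_-}f\ge1/10$.*

*Proof.* Let $D$ be a power of two, identify $[D]$ with a binary vector space, and put $n=D^2$. Define $b_\varphi(u,v)=(-1)^{\langle\varphi(u),v\rangle}$. Then

$$(Wb_\varphi)(\alpha,\beta)=\sum_{u:\,\varphi(u)=\beta}(-1)^{\langle\alpha,u\rangle}.$$

For a permutation, all entries are $\pm1$, so $f(b_\varphi)=1$. For a two-to-one map, the entries lie in $\{0,\pm2\}$ and their squares sum to $n$, so $f(b_\varphi)=1/2$.

Suppose a polynomial $Q$ of degree at most $k$ were within $1/20$ of $f(b_\varphi)$ for every φ. Then $(Q/1.05)^2$ would satisfy the hypotheses of the collision bound. This is impossible for a suitable $D\le Ck^3$.

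By linear programming duality, there is a signed measure on maps with $\ell_1$ norm one that annihilates all polynomials of degree at most $k$ and gives $f(b_\varphi)$ integral at least $1/20$. It annihilates constants, so it is half the difference of two probability measures. Let $\nu_\pm$ be the corresponding laws of $b_\varphi$. Any $k$ coordinates of $b_\varphi$ depend on at most $k$ values of φ, so their laws agree. ∎

**Lemma 6.** *The densities $w_\pm(t)=w(t)(1\mp\cos2t)$ have finite variance, and $\int|t|\,w_+>\int|t|\,w_-$. After convolution with $\mathcal N(0,s^2)$, their total variation distance is at most $Ce^{-s^2/10}$.*

*Proof.* The Fourier transform of $u(t)=w(t)\cos2t$ is nonnegative, nonzero, and supported in $1\le|\xi|\le3$. So $w_\pm$ are probability densities, and they are at most $2w$. The identity $|t|=\pi^{-1}\int(1-\cos\xi t)\,\xi^{-2}d\xi$ gives

$$\int|t|\,u(t)\,dt=-\pi^{-1}\int\hat u(\xi)\,\xi^{-2}d\xi<0.$$

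Fix a smooth χ that equals one on $1\le|\xi|\le3$ and is supported in $1/2\le|\xi|\le4$. Gaussian convolution acts on $u$ as the Fourier multiplier $G(\xi)=\chi(\xi)e^{-s^2\xi^2/2}$. The kernel of this multiplier has $L^1$ norm at most $C(\|G\|_2+\|G'\|_2)\le Ce^{-s^2/10}$. ∎

**The factors.** Let $\Gamma_1$ be one edge of weight $1/4$. Its Laplacian eigenvalues are $0$ and $1/2$. Let $\Pi_1$ project onto the span of $(1,-1)$.

For $2\le\ell\le L$, let $n=n_\ell$ be given by Lemma 5 for an integer $k_\ell$ chosen below. Let $\Gamma_\ell$ be the Hadamard graph. Its vertices are $(a,i,s)\in[n]\times\{1,2\}\times\{\pm1\}$. An edge of weight $1/n$ joins $(a,1,s)$ to $(a',2,s')$ when $ss'W_{aa'}>0$.

The weight between these two vertices is thus $(1+ss'\sqrt n\,W_{aa'})/(2n)$. Splitting vectors into parts even and odd in $s$ shows that the Laplacian eigenvalues are

$$0,\qquad1-n^{-1/2},\qquad1,\qquad1+n^{-1/2},\qquad2,$$

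and that $0$ is simple. The eigenspace of $1-n^{-1/2}$ is $\{(v,-v,Wv,-Wv):v\in\mathbb R^n\}$. Its projection $\Pi_\ell$ annihilates constants, and

$$\Pi_\ell(b,-b,\mathbf 1,\mathbf 1)=\tfrac12(b,-b,Wb,-Wb). \tag{15}$$

For $b\in\{\pm1\}^n$, the mean absolute entry of (15) is $(1+f(b))/4$.

Let $\Gamma_\ell'$ be the complete graph on $M_\ell$ vertices with edge weights $1/M_\ell$. Its Laplacian eigenvalues are $0$ and $1$. We take $M_\ell=M$ for $\ell<L$ and $M_L\ge M$, where $M\ge160^4$ is a large absolute constant.

**The graph.** Form the Cartesian product of $\Gamma_1,\Gamma_1',\dots,\Gamma_L,\Gamma_L'$, with the weights of factor $i$ multiplied by $2^{-t_i}$. Put $n_*=\max\{4,n_2,\dots,n_L\}$. Choose increasing integers $t_i$ such that

$$2\sum_{i'>i}2^{-t_{i'}}<2^{-t_i}n_*^{-1/2}\qquad\text{for all }i.$$

The Laplacian eigenvalues of the product are the sums $\sum_i2^{-t_i}\lambda_i$, where $\lambda_i$ is an eigenvalue of factor $i$. Put $j_\ell=t_{2\ell-1}$. Such a sum lies in $[2^{-j_\ell-1},2^{-j_\ell})$ exactly when $\lambda_i=0$ for all $i<2\ell-1$ and $\lambda_{2\ell-1}$ is the eigenvalue belonging to $\Pi_\ell$.

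So the Shannon filter $h_{j_\ell}$ averages over the first $2\ell-2$ factors, applies $\Pi_\ell$ to the next factor, and acts as the identity on the rest. Take $p=(j_1,\dots,j_L)$.

A signal on the first $2\ell$ factors is an array $(x_{a,i})$, indexed by $a\in\Gamma_\ell$ and $i\in[M_\ell]$, of signals on the first $2\ell-2$ factors. Set $F_0(x)=x$ for scalars, and

$$F_\ell(x)=\frac1{M_\ell}\sum_{i=1}^{M_\ell}\frac1{|\Gamma_\ell|}\Big\|\Pi_\ell\big(F_{\ell-1}(x_{a,i})\big)_a\Big\|_1. \tag{16}$$

The description of the filters shows that $\phi_p=F_L$.

**The priors.** We construct laws $\pi_\ell^\pm$ for signals on the first $2\ell$ factors, and numbers $\beta_\ell$ and $\Delta_\ell>0$, such that

$$\mathbb E_{\pi_\ell^\pm}F_\ell=\beta_\ell\pm\Delta_\ell,\qquad\operatorname{Var}_{\pi_\ell^\pm}F_\ell\le(\Delta_\ell/160)^2. \tag{17}$$

Let $\varepsilon_\ell$ be the total variation distance between the two laws of the *noisy* signal.

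For $\ell=1$, put $\delta\cdot(\theta_i,-\theta_i)$ on copy $i$ of the edge, where the $\theta_i$ are independent with density $w_\pm$. Lemma 6 gives $\Delta_1=c\delta$. The variance of $F_1$ is at most $C\delta^2/M$, so (17) holds for large $M$. On each edge, half the difference of the two observations is sufficient, and it equals $\delta\theta_i+\mathcal N(0,1/2)$. Hence

$$\varepsilon_1\le CM_1e^{-1/(20\delta^2)}. \tag{18}$$

For $\ell\ge2$, do the following independently for each $i$. Draw $b\sim\nu_\pm$, and label the vertices of $\Gamma_\ell$ by the sign vector $\lambda=(b,-b,\mathbf 1,\mathbf 1)$. Then draw the signals $x_{a,i}\sim\pi_{\ell-1}^{\lambda_a}$ independently.

The vector $(F_{\ell-1}(x_{a,i}))_a$ equals $\beta_{\ell-1}\mathbf 1+\Delta_{\ell-1}\lambda$, up to an error of root-mean-square size at most $\Delta_{\ell-1}/160$. By (15), the corresponding summand of (16) equals $\Delta_{\ell-1}(1+f(b))/4$, up to an error of at most the same size.

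Its two means therefore differ by at least $\Delta_{\ell-1}(1/40-1/80)$, and its second moment is at most $\Delta_{\ell-1}^2$. Thus

$$\Delta_\ell\ge\Delta_{\ell-1}/160,\qquad\operatorname{Var}F_\ell\le\Delta_{\ell-1}^2/M.$$

This proves (17).

**Indistinguishability.** We claim that

$$\varepsilon_{\ell-1}\le\frac1{4n_\ell}\quad\Longrightarrow\quad\varepsilon_\ell\le M_\ell\,2^{-k_\ell}. \tag{19}$$

Put $\varepsilon=\varepsilon_{\ell-1}$. The two noisy laws at level $\ell-1$ can be written as $(1-\varepsilon)Q+\varepsilon Q_\pm$, for probability measures $Q,Q_+,Q_-$. So, for each $i$, the observations can be generated from a random subset of the labels, each revealed independently with probability ε.

If at most $k_\ell$ labels are revealed, they have the same law under $\nu_+$ and $\nu_-$. More than $k_\ell$ labels are revealed with probability at most

$$\binom{4n_\ell}{k_\ell+1}\varepsilon^{k_\ell+1}\le\frac1{(k_\ell+1)!}\le2^{-k_\ell}.$$

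Summing over $i$ proves (19).

**The parameters.** For $L\ge2$, set $k_L=\lceil\log_2(2N)\rceil$, and set $k_{\ell-1}=\lceil\log_2(4Mn_\ell)\rceil$ for $\ell\ge3$. Choose δ so that the right side of (18) equals $1/(4n_2)$. Since $n_\ell\le Ck_\ell^6$,

$$k_\ell\le C_L\log^{[L-\ell+1]}N,\qquad\delta^{-2}\le C_L\log^{[L]}N.$$

For $L=1$, take $\delta^{-2}=C\log N$ with $C$ large.

The product of all factors except the last has at most $(\log N)^{C_L}$ vertices. Choose $M_L$ as large as possible subject to the full product having at most N vertices, and pad with isolated vertices carrying the value zero. For large N we have $M_L\ge M$, and $\phi_p=\alpha F_L$ with $1/2\le\alpha\le1$. By (18) and (19), $\varepsilon_L\le1/2$.

Given an estimator $\hat\phi$, test between $\pi_L^+$ and $\pi_L^-$ by comparing $\hat\phi$ with $\alpha\beta_L$. Under one of the two priors, this test errs with probability at least $1/4$. By (17) and Chebyshev's inequality, $F_L$ is within $\Delta_L/2$ of its mean except with probability $1/6400$.

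So, under that prior, $|\hat\phi-\phi_p(x)|\ge\Delta_L/4$ with probability at least $1/5$. Since $\Delta_L\ge c\,160^{-L}\delta$, the theorem follows. ∎

### 7.7 Proof of Theorem 3

We again use unit-noise copies.

**Part i).** We allow known offsets, so that $z_k=\rho(H_kz_{k-1}+b_k)$. Fix $0<\delta\le1/2$ and $\Omega=1/\delta$. Here "poly" means at most $(R/\delta)^{C_L}$. Replacing ρ by $\tilde\rho$ changes $\phi_p$ by at most $CL\delta$.

Let $u_k$ be the preactivations of this smoothed network at $x$, and let $\mathbf c_k$ be those at a pilot copy. Write $[V]_q=\max_a\|V_a\|_{L^q}$. Minkowski's inequality gives $[H_kV]_q\le R[V]_q$, and hence $[\mathbf c_k-u_k]_q\le R^k\sqrt q$.

Define $m_k$ and $q_k$ by (7), with $q_L=2$ and every $A_k$ equal to $(L+1)R^L$. Let $\mathcal P$ be the network whose activations $P_k$ are the Taylor polynomials of $\tilde\rho$ of degree $m_k$ at $\mathbf c_k$. Let $U_k$ be its preactivations at $x$. We claim that

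$$[U_k-u_k]_{q_{k-1}}\le(k-1)R^{k-1}\delta,\qquad[P_k(U_k)-\tilde\rho(U_k)]_{q_k}\le\delta.$$

The first bound is trivial for $k=1$. For any $k$, it implies $[U_k-\mathbf c_k]_{q_{k-1}}\le B_k$, so the second bound follows from (2) and (8). The two together give the first bound for $k+1$.

In the norm $\|\cdot\|_{(2)}$, these errors add without amplification. So $\mathcal P(x)$ is within $CL\delta$ of $z_L$.

Use the estimator $\hat\phi=N^{-1}\operatorname{Re}\mathbf 1^\top\mathcal P(y+iv)$. By (6), its conditional mean is $N^{-1}\mathbf 1^\top\mathcal P(x)$. To bound its variance, write its preactivations as $\mathbf c_k+E_k$. Then $[E_1]_q\le3R\sqrt q$, and

$$E_{k+1}=H_{k+1}\big(P_k(\mathbf c_k+E_k)-P_k(\mathbf c_k)\big).$$

Iterating (4) gives $[P_k'(\mathbf c_k+E_k)]_{2L}\le\exp(\text{poly})$ for every $k$.

Let $D_k$ be the diagonal matrix of these derivatives. Since the filters are symmetric, the gradient of $N^{-1}\mathbf 1^\top\mathcal P$ is $N^{-1}H_1D_1\cdots H_LD_L\mathbf 1$. By the inequalities of Minkowski and Hölder, each entry has $L^2$ norm at most $\exp(\text{poly})/N$. Poincaré's inequality then bounds the expected conditional variance by $\exp(\text{poly})/N$.

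The error is thus at most $C_L\delta$ whenever

$$N\ge\exp\big((R/\delta)^{C_L}\big). \tag{20}$$

Take $\delta=R(\log N)^{-1/C_L}$. If this exceeds $1/2$, the plain estimate already satisfies the claimed bound.

**Part ii).** By Jackson's theorem, $\psi_k$ is within $C\kappa/r$ of a polynomial of degree $r$ that is bounded by one on $[0,1]$. Let $H_k'$ be this polynomial evaluated at $T_k$. Then $\|H'_k\|\le1$ and $\|H_k-H'_k\|\le C\kappa/r$.

The shifted Chebyshev coefficients of the polynomial are at most 2 in absolute value. By the three-term recurrence, the Chebyshev polynomial of degree $j$, evaluated at $2T_k-I$, has rows of $\ell_1$ norm at most $7^j$. So $H_k'$ satisfies the hypothesis of part i) with $R=7^{r+1}$.

Let $z_k'$ be the original features evaluated on one further copy, so that $\|z_k'-z_k\|_{(2)}\le1$. Define the offsets $b_k=(H_k-H_k')z'_{k-1}$. For any vector $z$,

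$$H_k'z+b_k-H_kz_{k-1}=H_k'(z-z_{k-1})+(H_k-H_k')(z'_{k-1}-z_{k-1}).$$

Hence the network with filters $H_k'$ and offsets $b_k$, evaluated at $x$, is within $CL\kappa/r$ of $z_L$ in $\|\cdot\|_{(2)}$.

Condition on the offsets, and apply the construction of part i) with $\delta=1/r$. Condition (20) holds for $r=\lfloor c_L\log\log N\rfloor$ with $c_L$ small, which proves the claim. ∎
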